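\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\title{Mesh-independent complexity of the regularized exact penalty problem under a norm gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We count the weighted linear solves needed to minimize a regularized exact penalty functional with a smooth, strongly convex cost of condition number $L$. The constraint operator is assumed bounded into a discrete $L^p$ space, $2\le p\le\infty$, and $\kappa$ is its squared norm times the curvature of the penalty. From any starting point, our method reduces the error by a factor $\delta$ in $(\kappa^{p/(4p-4)}+\sqrt L)\log(1/\delta)$ solves, up to logarithms of $\kappa$ and $L$, independently of the dimensions. The exponent is optimal among deterministic methods that see the constraint matrix only through such solves and products. For a box-constrained inverse source problem with Tikhonov parameter $\eta$ the cost is $\eta^{-1/4}$, up to logarithms, on every grid.
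\end{abstract}

\section{Introduction}
Suppose that a functional $F$ on $\R^n$ is to be minimized under the constraints $Gx\le g$, where $G\in\R^{m\times n}$. Ito and Takeuchi \cite{IT} replace the constraints by the regularized exact penalty
\begin{equation}\label{Reg}
J_\epsilon(x)=F(x)+\beta\sum_{i=1}^m\mu_i\,\phi_\epsilon((Gx-g)_i),\qquad
\phi_\epsilon(t)=\begin{cases}\epsilon/2,&t\le0,\\ t^2/(2\epsilon)+\epsilon/2,&0\le t\le\epsilon,\\ t,&t\ge\epsilon.\end{cases}
\end{equation}
We have inserted quadrature weights $\mu_i>0$ with $\sum\mu_i=1$; equal weights give their functional after a rescaling of $\beta$. They treat the penalty implicitly, solving at each step a system with the matrix
\begin{equation}\label{sys}
\alpha P+G^tDG,\qquad \alpha>0,\quad D\ge0\ \text{diagonal},
\end{equation}
where $P$ is a positive definite preconditioner. Their convergence theorem assumes that the active sets are eventually monotone, and it gives no rate. Semismooth Newton and interior point methods lead to systems of the same form. We ask how many such systems are needed when $\beta/\epsilon$ is large and the mesh is arbitrarily fine.

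Throughout, $F$ is strongly convex with modulus $1$ and has an $L$-Lipschitz gradient, both in the norm $|x|=(x,Px)^{1/2}$. Let $\|y\|_p=(\sum\mu_i|y_i|^p)^{1/p}$, with the usual meaning for $p=\infty$. Our main hypothesis is
\begin{equation}\label{gap}
\frac\beta\epsilon\,\|Gx\|_p^2\le\kappa\,|x|^2\quad\text{for all }x,\qquad 2\le p\le\infty,\quad\kappa\ge1 .
\end{equation}
For $p>2$ this is the \emph{norm gap} on which the function space theory of semismooth Newton methods rests \cite{HIK}. That theory gives local superlinear convergence and local mesh independence \cite{HU}. Without a gap, as in obstacle problems, iteration counts can grow under refinement \cite{PH}. Function space interior point methods converge globally and linearly \cite{UU}. These works do not determine the best possible dependence on $\kappa$.

Complexity theory offers two classical bounds. Up to logarithms, accelerated gradient methods need $\sqrt{\kappa+L}$ steps \cite{Nes}. For quadratic $F$, interior point methods need $\sqrt m$ solves, as for linear programs \cite{Ren}. The first bound ignores $p$ and the second depends on the mesh. The improvements of $\sqrt m$ in \cite{LS,EV,Vla}, for various problem classes, also depend on a dimension. The closest dimension-free result that we know is ball oracle acceleration \cite{CJ}. For bounded rows and a smooth loss of width $\sigma$, it takes about $(R/\sigma)^{2/3}$ solves in a ball of radius $R$. This corresponds to $\kappa^{1/3}$ for $p=\infty$.

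We show that the correct power of $\kappa$ is
\[
\nu=\frac{p}{4(p-1)},
\]
which falls from $1/2$ at $p=2$ to $1/4$ at $p=\infty$. Theorem \ref{thm:gap} gives a global bound of order $(\kappa^\nu+\sqrt L)\log(1/\delta)$, up to logarithms of $\kappa$ and $L$. It needs no strict complementarity, maximum principle or compactness. Theorem \ref{thm:low} shows that, in large dimension, a deterministic method with access to $G$ only through solves and products needs order $\kappa^\nu$ of them to reduce the objective error by a fixed factor.

The upper bound comes from a more general fact, Theorem \ref{thm:main}: the two classical costs can be made to \emph{add}. If every set of constraints of mass at most $K^{-2}$ contributes at most $K^2$ to the condition number, and $L\le K^2$, then about $K$ solves suffice. We give $x$ inertia, and we damp the slack variables in the metric of the logarithmic barrier. Because of the damping, in a typical step only a mass $K^{-2}$ of the weights changes appreciably. The inertia dominates the effect of those weights, so they need not be known in advance.

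Several ingredients are borrowed. The momentum scheme is an accelerated proximal point method \cite{Gul}. Logarithmic proximal terms and their relation to central paths are studied in \cite{ISC}. The step size search follows the pattern of \cite{MS}, the inner iteration uses hard thresholding as in \cite{BD}, and the lower bound uses a resisting oracle \cite{NY}. To our knowledge their combination and the resulting bounds are new.

Section 2 contains the algorithm and its analysis, and Section 3 the lower bound. Section 4 gives examples, and Section 5 treats the inverse source problem of \cite{IT}. We report no numerical tests, and the constants are not optimized.

\section{Algorithm and Convergence Analysis}
We change variables so that $P=I$, and from now on $|\cdot|$ is the Euclidean norm. Multiplying row $i$ of $G$ and of $g$ by $(\beta\mu_i/\epsilon)^{1/2}$ gives a matrix $A$ and a vector $c$. Up to an additive constant, \eqref{Reg} becomes
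\begin{equation}\label{J}
J(x)=F(x)+\sum_i\varphi_i((Ax-c)_i),\qquad
\varphi_i(t)=\min_{a,b\ge0}\Big\{\tfrac12(t+a-b)^2+\beta_ib\Big\},
\end{equation}
with $\beta_i=(\beta\mu_i\epsilon)^{1/2}$. In this section the $\beta_i>0$ are arbitrary. Let $x^*$ minimize $J$, and let $A_E$ consist of the rows of $A$ indexed by $E$. We assume that a positive probability vector $\pi$ and numbers $K,\Lambda$ are known with
\begin{equation}\label{S}
\|A_E\|\le K\ \text{ whenever }\ \pi(E)\le K^{-2},\qquad L\le K^2,
\end{equation}
and $\Lambda\ge\max\{1000,\,K,\,(L+\|A\|^2)^{1/2}\}$. Note that $K\ge1$.

\begin{theorem}\label{thm:main}
Assume \eqref{S}. For every $x^0$ and $0<\delta<1$, repeated use of Algorithm 2 below gives $x$ with $|x-x^*|\le\delta|x^0-x^*|$ after at most
\[
C\,K\,\log^2\!\Lambda\,\log(\Lambda/\delta)
\]
solves with matrices $\alpha I+A^t\chi A$, where $\chi$ is diagonal and $0\le\chi\le I$. The constant $C$ is absolute.
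\end{theorem}

In the original variables these matrices have the form \eqref{sys}. Each solve is accompanied by $O(1)$ evaluations of $F'$ and products with $A$ and $A^t$, by one sort, and by scalar equations for each row. Since $J'$ is $\Lambda^2$-Lipschitz, the same bound holds for reducing $J-\min J$ by the factor $\delta$.

\begin{rem}
For $L=1$, the choice $K=\max\{1,\|A\|\}$ gives the accelerated gradient bound. Uniform $\pi$ and $K=\sqrt{m+1}$ give the interior point bound, since only $E=\emptyset$ then occurs in \eqref{S}. Intermediate choices can be polynomially better than both.
\end{rem}

\subsection{The implicit step}
Write $s=(a,b)\in\R^{2m}$ for the slacks and put
\[
f(x,s)=F(x)+\tfrac12|Ax-c+a-b|^2+\sum_i\beta_ib_i .
\]
Then $J(x)=\min_{s\ge0}f(x,s)$, and $f-\frac12|x|^2$ is convex. Let $(x^*,s^*)$ minimize $f$ over $s\ge0$, with value $f^*$. Both slacks of row $i$ carry the weight $\pi_i$. Sums over $j$ run over all $2m$ slacks, so $\sum_j\pi_j=2$.

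A \emph{state} is a tuple $(x,v,s,\tau)$ with $x,v\in\R^n$, $s>0$ and $\tau>0$. We measure it by
\[
Q=\frac1\tau\Big(f(x,s)-f^*+\tfrac12|v-x^*|^2\Big)+\sum_j\pi_j\frac{s_j^*}{s_j}.
\]
Strong convexity gives
\begin{equation}\label{dist}
|x-x^*|^2\le2Q\tau,\qquad |v-x^*|^2\le 2Q\tau .
\end{equation}

Step sizes $h$ lie between $h_-=\Lambda^{-4}$ and $h_+=1/(6K)$. Put
\[
\alpha=\frac{1+2h}{h^2},\qquad z=\frac{(1+h)x+hv}{1+2h},\qquad B(q)=q-1-\ln q,
\]
\[
\Phi_h(x',s')=f(x',s')+\frac\alpha2|x'-z|^2+\frac\tau h\sum_j\pi_jB(s_j'/s_j),\qquad
\Psi_h(x')=\min_{s'>0}\Phi_h(x',s').
\]
We call $x^+$ an \emph{$h$-step} if
\begin{equation}\label{tol}
|\Psi_h'(x^+)|\le\Lambda^{-5}\sqrt\tau .
\end{equation}
The minimizer of $\Psi_h$ is the \emph{exact} $h$-step. An $h$-step defines a new state by
\begin{equation}\label{upd}
s^+=\arg\min\Phi_h(x^+,\cdot),\qquad v^+=x^++\frac{x^+-x}h,\qquad\tau^+=\frac\tau{1+h}.
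\end{equation}
Let $Q^+$ be the value of $Q$ at this state. The movement of the slacks is measured by
\[
\sigma=\sum_j\pi_j\frac{(q_j-1)^2}{q_j},\qquad q_j=s_j^+/s_j .
\]

\begin{lem}\label{lem:energy}
If $Q\le\Lambda/2$, every $h$-step satisfies
\begin{equation}\label{energy}
Q^++\frac\sigma{2h}\le Q+2h .
\end{equation}
In particular $\sigma\le2h\Lambda$. Any two points among $x$, $v$ and the $h$-steps, for any values of $h$, are at distance at most $3\sqrt{\Lambda\tau}$.
\end{lem}
\begin{proof}
Let $r=\Psi_h'(x^+)$, and let $f^+,f_x,f_s$ be the value and partial gradients of $f$ at $(x^+,s^+)$. The definitions give
\[
hf_x=hr-(v^+-v)-h(v^+-x^+),\qquad h(f_s)_j=\tau\pi_j(1/s_j^+-1/s_j).
\]
Use convexity to compare $f^+$ with $f(x,s)$, and add $h$ times the strong convexity inequality that compares $f^+$ with $f^*$. Since $x^+-x+h(x^+-x^*)=h(v^+-x^*)$,
\begin{align*}
(1+h)(f^+-f^*)\le{}& f(x,s)-f^*+\Big[h(f_x,v^+-x^*)-\tfrac h2|x^+-x^*|^2\Big]\\
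&+\Big[(f_s,s^+-s)+h(f_s,s^+-s^*)\Big].
\end{align*}
Apply $2(y,y')=|y|^2+|y'|^2-|y-y'|^2$ to $(v^+-v,v^+-x^*)$ and to $(v^+-x^+,v^+-x^*)$. The first bracket is then at most
\[
\tfrac12|v-x^*|^2-\tfrac{1+h}2|v^+-x^*|^2+h|r|\,|v^+-x^*|.
\]
The second bracket equals
\[
-\frac{\tau\sigma}h+\tau\sum_j\pi_j(1-q_j)+\tau\sum_j\pi_j\Big(\frac{s_j^*}{s_j}-\frac{s_j^*}{s_j^+}\Big).
\]
For all $q>0$ we have $1-q\le(q-1)^2/(2hq)+h/2$. Dividing by $\tau=(1+h)\tau^+$ and using \eqref{dist} and \eqref{tol}, we find
\[
Q^++\frac\sigma{2h}\le Q+h+h\Lambda^{-5}\sqrt{2Q^+}.
\]
This forces $Q^+\le\Lambda$, so the last term is at most $h$. The remaining claims follow from \eqref{energy} and \eqref{dist}.
\end{proof}

Summing \eqref{energy} shows that $\sigma$ is of order $h^2$ on average. This is why most steps will be cheap.

\begin{lem}\label{lem:init}
Let $x\ne x^*$, $v=x$ and $\tau=\Lambda^2|J'(x)|^2$. Let $s$ minimize $f(x,s)-\tau\sum_j\pi_j\ln s_j$. Then $Q\le3$.
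\end{lem}
\begin{proof}
Put $e=x-x^*$, $w=Ax-c+a-b$ and $w^*=Ax^*-c+a^*-b^*$. The optimality conditions are
\[
w_ia_i=(\beta_i-w_i)b_i=\tau\pi_i,\qquad w_i^*a_i^*=(\beta_i-w_i^*)b_i^*=0,\qquad F'(x^*)+A^tw^*=0 .
\]
Let
\[
X=\sum_i\big[w_ia_i^*+(\beta_i-w_i)b_i^*+w_i^*a_i+(\beta_i-w_i^*)b_i\big].
\]
Expanding $f$ about $(x^*,s^*)$ gives $\tau Q\le\frac{L+1}2|e|^2+\frac12|w-w^*|^2+X$. Taking the product of $w-w^*$ with the identity $w-w^*-Ae=(a-a^*)-(b-b^*)$ gives
\[
X=2\tau-|w-w^*|^2+(w-w^*,Ae).
\]
Hence $\tau Q\le2\tau+\frac12(L+1+\|A\|^2)|e|^2\le2\tau+\Lambda^2|e|^2$. Finally $|e|\le|J'(x)|$.
\end{proof}

\subsection{Successive iteration for one step}
The minimization over $s'$ decouples by rows. Put $\rho_i=h/(\tau\pi_i)$ and $t=(Ax'-c)_i$. The minimizing slacks of row $i$ are determined by
\begin{equation}\label{law}
a_i'=\frac{a_i}{1+\rho_ia_iw},\qquad b_i'=\frac{b_i}{1+\rho_ib_i(\beta_i-w)},\qquad t=w-a_i'+b_i' .
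\end{equation}
On the interval of $w$ where both denominators are positive, $w\mapsto t$ is an increasing bijection onto $\R$. Its inverse $w_i(t)$ satisfies
\[
\frac{dw_i}{dt}=\frac1{1+\rho_i((a_i')^2+(b_i')^2)}\in(0,1),
\]
and $\Psi_h'(x')=F'(x')+\alpha(x'-z)+A^tw(Ax'-c)$.

We freeze this slope at the old slacks, and define
\[
\chi_i=\frac1{1+\rho_i(a_i^2+b_i^2)},\qquad
I_i=\big\{t:\ a_i'/a_i\in[0.9,1.1]\ \text{and}\ b_i'/b_i\in[0.9,1.1]\big\}.
\]
Both ratios are monotone in $t$, so $I_i$ is a closed interval, possibly empty. On $I_i$ we have $|dw_i/dt-\chi_i|\le\chi_i/4$. Let $\Pi_i$ be the projection onto $I_i$, with $\Pi_i\equiv0$ if $I_i$ is empty. Split
\[
w_i(t)=\chi_it+\omega_i^{\rm in}(t)+\omega_i^{\rm out}(t),\qquad
\omega_i^{\rm in}(t)=w_i(\Pi_it)-\chi_i\Pi_it .
\]
Then $\omega_i^{\rm in}$ is $(\chi_i/4)$-Lipschitz. The function $\omega_i^{\rm out}$ is $1$-Lipschitz and vanishes on $I_i$. We keep only its largest entries. Below, $\chi={\rm diag}(\chi_i)$, and $\one_E$ denotes restriction to $E$.

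\medskip
\noindent{\bf Algorithm 1: Trial with step size $h$.}\\[4pt]
Step 0. Set $x^0=x$ and $k_0=\lceil18\log_2\Lambda\rceil$. For $k=0,\dots,k_0-1$ perform Steps 1 and 2.\\[4pt]
Step 1. Put $t=Ax^k-c$. Sort the rows with $\pi_i\le K^{-2}$ by decreasing $\omega_i^{\rm out}(t_i)^2/\pi_i$. Let $T$ be the shortest initial segment with $\pi(T)\ge K^{-2}$, or the whole list if there is none.\\[4pt]
Step 2. Set $x^{k+1}=x^k+d^k$, where
\[
(\alpha I+A^t\chi A)\,d^k=-\Psi_h'(x^k)+A^t\one_{T^c}\,\omega^{\rm out}(t).
\]
The trial \emph{succeeds} if $x^+=x^{k_0}$ satisfies \eqref{tol}, and it \emph{fails} otherwise.

\medskip
Let $\bar x$ be the exact $h$-step and $\bar t=A\bar x-c$. Let $S(h)=\{i:\bar t_i\notin I_i\}$. These are the rows in which the exact step changes a slack by more than ten percent.

\begin{lem}\label{lem:inner}
Let $Q\le\Lambda/2$. If $\pi(S(h))\le K^{-2}$, the trial succeeds. It always succeeds for $h=h_-$.
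\end{lem}
\begin{proof}
Put $S=S(h)$, $H=\alpha I+A^t\chi A$ and $e^k=x^k-\bar x$. Subtracting $\Psi_h'(\bar x)=0$ from Step 2 gives
\[
-He^{k+1}=\big[F'(x^k)-F'(\bar x)\big]+A^t\big[\omega^{\rm in}(t)-\omega^{\rm in}(\bar t)\big]+A^tu,
\]
where $u=\one_T\,\omega^{\rm out}(t)-\omega^{\rm out}(\bar t)$. We estimate the three terms in the $H^{-1}$-norm.

The first is at most $(L/\alpha)|e^k|_H$. Since $\|H^{-1/2}A^t\chi^{1/2}\|\le1$, the second is at most $\frac14|\chi^{1/2}Ae^k|\le\frac14|e^k|_H$.

For the third, put $\Delta=\omega^{\rm out}(t)-\omega^{\rm out}(\bar t)$. As $\omega^{\rm out}(\bar t)$ is supported on $S$,
\[
u=\one_{S\cup T}\Delta-\one_{S\setminus T}\,\omega^{\rm out}(t).
\]
Every row of $S$ is in the sorted list. So either $S\subset T$, or $\pi(T\setminus S)\ge\pi(S\setminus T)$. In both cases the choice of $T$ gives
\[
|\one_{S\setminus T}\,\omega^{\rm out}(t)|\le|\one_{T\setminus S}\,\omega^{\rm out}(t)|=|\one_{T\setminus S}\Delta| .
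\]
The set $S\cup T$ is a union of three sets of mass at most $K^{-2}$: the set $S$, the last row of $T$, and the rest of $T$. Thus $\|A_{S\cup T}\|\le\sqrt3K$ by \eqref{S}. Since $|\Delta_i|\le|(Ae^k)_i|$, we get $|u|\le2\sqrt3K|e^k|$ and $|A^tu|\le6K^2|e^k|$. The third term is therefore at most $(6K^2/\alpha)|e^k|_H$.

Now $\alpha\ge36K^2$ and $L\le K^2$, so $|e^{k+1}|_H\le\frac12|e^k|_H$. Both $\|H\|$ and the Lipschitz constant of $\Psi_h'$ are at most $\alpha+\Lambda^2\le3\Lambda^8$. Also $H\ge I$, and $|e^0|\le3\sqrt{\Lambda\tau}$ by Lemma \ref{lem:energy}. Hence
\[
|\Psi_h'(x^{k_0})|\le2^{-k_0}(3\Lambda^8)^{3/2}\,3\sqrt{\Lambda\tau}\le\Lambda^{-5}\sqrt\tau .
\]

Finally, $(q-1)^2/q\ge1/110$ outside $[0.9,1.1]$. Lemma \ref{lem:energy} for the exact step gives $\pi(S(h))\le110\sigma\le220h\Lambda$. For $h=h_-$ this is less than $K^{-2}$.
\end{proof}

\subsection{Successive iteration with step size search}
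A trial can fail only if many slacks would move. In that case we shorten the step just enough to succeed. The slacks then still move a lot, and \eqref{energy} limits how often this happens.

\medskip
\noindent{\bf Algorithm 2: One cycle, starting from $x^0$.}\\[4pt]
Step 0. If $J'(x^0)=0$, return $x^0$. Otherwise form the state of Lemma \ref{lem:init} at $x^0$ and put $\tau_0=\tau$.\\[4pt]
Step 1. Run a trial with $h=h_+$. If it succeeds, accept it as a \emph{full} step and go to Step 3.\\[4pt]
Step 2. Starting from $[h_-,h_+]$, bisect an interval $[h,h']$, keeping success at $h$ and failure at $h'$, until $h'-h\le\Lambda^{-18}$. Accept the trial at $h$ as a \emph{short} step.\\[4pt]
Step 3. Update the state by \eqref{upd}. If $\tau\le\Lambda^{-9}\tau_0$, return $x$. Otherwise go to Step 1.

\medskip
The bisection does not require success to be monotone in $h$.

\begin{lem}\label{lem:short}
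If $Q\le\Lambda/2$, a short step has $\sigma/(2h)\ge1/(200K)$.
\end{lem}
\begin{proof}
Let $(x^+,s^+)$ be the accepted step and $(\bar x,\bar s)$ the exact $h'$-step. We first show that $\bar s$ is close to $s^+$. For either pair $(x',s')$ and any step size $\theta\in[h,h']$,
\[
\Phi_\theta(x',s')=f(x',s')+\frac{|(\theta^{-1}+2)(x'-x)-(v-x)|^2}{2(1+2\theta)}+\frac\tau\theta\sum_j\pi_jB(s_j'/s_j).
\]
By Lemma \ref{lem:energy}, $|x'-x|$ and $|v-x|$ are at most $3\sqrt{\Lambda\tau}$. The last sum is at most $\Lambda$, because $B(q)\le B(q)+B(1/q)=(q-1)^2/q$. Therefore
\[
|\partial_\theta\Phi_\theta(x',s')|\le18\Lambda\tau\,\theta^{-3}+\Lambda\tau\,\theta^{-2}\le19\Lambda^{13}\tau .
\]
As $(\bar x,\bar s)$ minimizes $\Phi_{h'}$, it follows that $\Phi_h(\bar x,\bar s)-\Phi_h(x^+,s^+)\le38\Lambda^{-5}\tau$.

The gradient of $\Phi_h$ at $(x^+,s^+)$ is $(\Psi_h'(x^+),0)$. By convexity, the same difference is at least
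\[
(\Psi_h'(x^+),\bar x-x^+)+\frac\tau h\sum_j\pi_jB(\bar s_j/s_j^+).
\]
With \eqref{tol} this gives
\[
\sum_j\pi_jB(\bar s_j/s_j^+)\le h\big(38\Lambda^{-5}+3\Lambda^{-9/2}\big)\le\Lambda^{-4}.
\]
Outside $[0.97,1.03]$ we have $B\ge4\cdot10^{-4}$. So both ratios $\bar s_j/s_j^+$ of a row lie in $[0.97,1.03]$, except in rows of total mass at most $K^{-2}/2$.

The trial at $h'$ failed, so $\pi(S(h'))>K^{-2}$ by Lemma \ref{lem:inner}. In rows of mass at least $K^{-2}/2$, some $q_j=s_j^+/s_j$ therefore lies outside $[0.9/0.97,\,1.1/1.03]$. For such $j$ we have $(q_j-1)^2/q_j\ge1/250$. Thus $\sigma\ge1/(500K^2)$, and $h\le1/(6K)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider one cycle. Since $\ln(1+h)\ge11h/12$, the stopping rule keeps the sum of the accepted step sizes below $10\ln\Lambda$. By Lemmas \ref{lem:energy} and \ref{lem:init} and induction,
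\[
Q\le3+20\ln\Lambda\le\Lambda/2
\]
at every state, so all the lemmas apply.

There are at most $60K\ln\Lambda$ full steps. Summing \eqref{energy} and using Lemma \ref{lem:short}, there are at most $200K(3+20\ln\Lambda)$ short steps. Each step takes $O(\log\Lambda)$ trials of $O(\log\Lambda)$ solves. A cycle thus costs $O(K\log^3\Lambda)$ solves. By \eqref{dist}, its output satisfies
\[
|x-x^*|^2\le\Lambda\tau\le\Lambda^{-6}|J'(x^0)|^2\le\Lambda^{-2}|x^0-x^*|^2 .
\]
It suffices to run $\lceil\log(1/\delta)/\log\Lambda\rceil$ cycles.
\end{proof}

\begin{theorem}\label{thm:gap}
Assume \eqref{gap}, with $p,\kappa,L$ known, and put $\Gamma=1+\kappa+L$. From any starting point, the distance to the minimizer of $J_\epsilon$ can be reduced by the factor $\delta\in(0,1)$ with at most
\[
C\,(\kappa^\nu+\sqrt L)\,\log^2\Gamma\,\log(\Gamma/\delta)
\]
solves of the form \eqref{sys}. The same holds for $J_\epsilon-\min J_\epsilon$. The constant $C$ is absolute.
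\end{theorem}
\begin{proof}
Take $\pi=\mu$ and $K=\max\{\kappa^\nu,\sqrt L\}$, so that $\kappa\le K^{4-4/p}$. If $\mu(E)\le K^{-2}$, H\"older's inequality gives
\[
|A_Ex|^2\le\frac\beta\epsilon\,\mu(E)^{1-2/p}\|Gx\|_p^2\le\kappa K^{-2+4/p}|x|^2\le K^2|x|^2 .
\]
Also $\|A\|^2\le\kappa$. Apply Theorem \ref{thm:main} with $\Lambda=\max\{1000,\sqrt\Gamma\}$.
\end{proof}

\section{Semismooth and other Newton-type methods}
We now show that no other deterministic choice of weights improves the exponent. A \emph{method} knows all data of \eqref{Reg} except $G$. In a \emph{query} it chooses symmetric matrices $P'>0$ and $D\ge0$ and vectors $r,q$. It receives $d$ and $Gd$, where
\[
(P'+G^tDG)\,d=r+G^tq .
\]
Queries and output may depend arbitrarily, but deterministically, on the earlier answers. The matrix $D$ need not be diagonal. Taking $P'=I$ and $D=0$ gives products with $G$ and $G^t$. The model contains the iterations of \cite{IT}, semismooth Newton methods for \eqref{Reg} with or without line search, and Algorithm 2.

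\begin{theorem}\label{thm:low}
Let $2\le p\le\infty$ and $\beta,\epsilon>0$, and let $k\ge1$ satisfy $k+1\le\kappa^\nu/141$. Take $n=2k+2$, $m=2560(k+1)^3$, $P=I$ and $\mu_i=1/m$. There are a vector $g$ and a quadratic $F$ with $F''=I$ that have the following property. For every method making $k$ queries, there is a matrix $G$ satisfying \eqref{gap} on which the output $\hat x$ obeys
\[
J_\epsilon(\hat x)-\min J_\epsilon\ \ge\ \tfrac13\big(J_\epsilon(0)-\min J_\epsilon\big)>0 .
\]
\end{theorem}

\begin{proof}
We use the form \eqref{J}. The matrix $A$ is a known multiple of $G$, so we may take the queries to refer to $A$. Put
\[
N=k+1,\qquad\ell=20N,\qquad\gamma=3N,\qquad\eta_0=2\sqrt{2\ell}/m .
\]
Then $m=128N^2\ell$ and $m\eta_0^2=1/(16N^2)$. Fix a unit vector $u_0$, and take
\[
F(x)=\tfrac12|x|^2-N(u_0,x),\qquad c=2\gamma N\eta_0\one ,
\]
where $\one$ is the vector of ones. We may assume that the numbers $\beta_i$ exceed any given constant. Indeed, scaling $x$, $c$ and the linear term of $F$ by a small common factor has this effect and leaves the ratio of errors unchanged.

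\emph{Almost nonnegative vectors.}
We maintain a subspace $\mathcal T\subset\R^m$, initially spanned by $\one$, whose dimension will never exceed $5N$. We also keep a set $R$ of unused rows, with $|R|\ge m/2$. To \emph{draw} a vector, take a vertex $\theta$ of the nonempty polytope
\[
\{\theta\in[0,1]^R:\ \theta-(\ell/|R|)\one_R\perp\mathcal T\},
\]
where $\one_R$ is the indicator vector of $R$. The entries of $\theta$ sum to $\ell$, and at most $5N$ are fractional. So its support has at most $2\ell$ rows, and at least $3\ell/4$ entries equal $1$. Hence
\[
|\theta-(\ell/|R|)\one_R|^2\ge3\ell/4-2\ell^2/m\ge\ell/2 .
\]
Normalizing gives a unit vector $\xi\perp\mathcal T$ of the form
\begin{equation}\label{xi}
\xi=\xi'-\xi'',\qquad0\le\xi'\le\sqrt{2/\ell},\qquad0\le\xi''\le\eta_0,
\end{equation}
where $\xi'$ has the support of $\theta$. We add $\xi$ to $\mathcal T$ and remove that support from $R$. There will be $2k$ draws, which use at most $4k\ell\le m/2$ rows. The drawn vectors are orthonormal and orthogonal to $\one$.

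\emph{Answering query $t$.}
Start with $A_0=0$ and $\zeta_0^+=0$. For $t>1$, choose a unit vector $u_{t-1}$ orthogonal to the earlier $u$'s and to the earlier answers $d_1,\dots,d_{t-1}$. Write $u=u_{t-1}$ and put
\[
A'=A_{t-1}-\gamma\zeta_{t-1}^+u^t,\qquad M=P'+A'^tDA',\qquad W=D-DA'M^{-1}A'^tD .
\]
Here the superscript $t$ denotes transposition. The matrix $W$ is a Schur complement of a positive semidefinite matrix, so $W\ge0$. Add to $\mathcal T$ the vectors
\[
y'=DA'M^{-1}(r+A'^tq)-q,\qquad y''=DA'M^{-1}u .
\]
Then draw two vectors. Label them $\xi_t^\pm$, and choose $\lambda_t\in[0,1]$, so that
\[
(\xi_t^-,W\xi_t^-)=\lambda_t^2(\xi_t^+,W\xi_t^+).
\]
The vectors $\zeta_t^\pm=\lambda_t\xi_t^+\pm\xi_t^-$ then satisfy $(\zeta_t^+,W\zeta_t^-)=0$.

Answer the query with the matrix $A_t=A'-\gamma\zeta_t^-u^t$. Let $d_t$ be the solution and $y_t=DA_td_t-q$, so that $P'd_t+A_t^ty_t=r$. Elimination of $d_t$ gives
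\[
y_t=y'+\gamma(\zeta_t^-,y_t)\,y''-\gamma(u,d_t)\,W\zeta_t^- .
\]
Consequently $\zeta_t^+\perp y_t$. Add $y_t$ to $\mathcal T$. Each query has added five vectors in all.

After the method outputs $\hat x$, choose a unit vector $u_k$ orthogonal to $\hat x$, to all $d_t$ and to the earlier $u$'s. This is possible since $n=2k+2$. Let $A=A_k-\gamma\zeta_k^+u_k^t$. Then $A$ vanishes on the orthogonal complement of the $u$'s, and
\[
Au_t=-\gamma(\zeta_t^++\zeta_{t+1}^-),\qquad0\le t\le k,\qquad\zeta_0^+=\zeta_{k+1}^-=0 .
\]
By construction $(A-A_t)d_t=0$ and $(A-A_t)^ty_t=0$. So $A$ reproduces every answer.

\emph{The error.}
For $x^\circ=u_0+\dots+u_k$, \eqref{xi} gives $Ax^\circ=-2\gamma\sum_t\lambda_t\xi_t^+\le c$. Thus $\min J\le J(x^\circ)=-N/2$.

For lower bounds, take $\vartheta_1,\dots,\vartheta_k\in[0,1]$, set $\vartheta_0=1$ and $\vartheta_{k+1}=0$, and put
\[
y=\frac N\gamma\Big(\sum_{t=1}^k\vartheta_t\xi_t^-+N\eta_0\one\Big).
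\]
By \eqref{xi}, $y\ge0$, and we may assume $y_i\le\beta_i$. Hence $\varphi_i(t')\ge y_it'-y_i^2/2$ for all real $t'$. We have $(y,c)=2N^3m\eta_0^2=N/8$ and $\frac12|y|^2\le(N+\frac1{16})/18\le N/8$. Therefore
\[
J(x)\ge\tfrac12|x|^2+N\sum_{t=0}^k(\vartheta_{t+1}-\vartheta_t)(u_t,x)-\frac N4 .
\]
The choice $\vartheta_1=\dots=\vartheta_k=1$ gives $J(\hat x)\ge-N/4$, because $\hat x\perp u_k$. The choice $\vartheta_t=1-t/N$ gives $\min J\ge-3N/4$. Since $J(0)=0$, the initial error lies in $[N/2,3N/4]$, while the final error is at least $N/4$.

\emph{The norm gap.}
Let $|\cdot|_p$ be the unweighted $p$-norm. Condition \eqref{gap} reads $m^{1/2-1/p}|Ax|_p\le\sqrt\kappa\,|x|$. The vector $Ax/\gamma$ is a combination of the $2k$ drawn vectors, with coefficients of Euclidean norm at most $2|x|$. The parts $\xi'$ have disjoint supports, and $|\xi'|_p\le2\ell^{1/p-1/2}$. Hence
\[
m^{1/2-1/p}|Ax|_p\le\gamma\Big[4(m/\ell)^{1/2-1/p}+2\sqrt{2Nm}\,\eta_0\Big]|x|\le141N^{2-2/p}|x| .
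\]
Since $N\le\kappa^\nu/141$ and $2-2/p=1/(2\nu)\ge1$, the right side is at most $\sqrt\kappa\,|x|$.
\end{proof}

\begin{rem}
For $L=1$ and a fixed error reduction, Theorems \ref{thm:gap} and \ref{thm:low} match up to $\log^3\Gamma$. For $p=2$, changing the weights therefore cannot improve the order of the accelerated gradient bound. For every $p>2$ it gains a power of $\kappa$ over that bound. We prove no lower bound for the factor $\log(1/\delta)$, nor for methods that are randomized or read the entries of $G$.
\end{rem}

\section{Examples}
\subsection{Example 1: The exact penalty functional}
Let $J_0$ be \eqref{Reg} with $\max(0,t)$ in place of $\phi_\epsilon(t)$. Its minimizer solves the constrained problem once $\beta$ bounds the Lagrange multiplier density.

\begin{cor}
Suppose $\|Gx\|_p\le|x|$ for all $x$, and $0<TOL\le\beta^2$. A point with $J_0(x)-\min J_0\le TOL$ can be computed with $O((\beta^2/TOL)^\nu+\sqrt L)$ solves, times logarithmic factors in $\beta^2/TOL$, in $L$ and in the ratio of the initial error to $TOL$.
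\end{cor}
\begin{proof}
We have $0\le J_\epsilon-J_0\le\beta\epsilon/2$. Take $\epsilon=TOL/\beta$, and use Theorem \ref{thm:gap} with $\kappa=\beta^2/TOL$ to minimize $J_\epsilon$ within $TOL/2$.
\end{proof}
We do not claim that this exponent is optimal for $J_0$.

\subsection{Example 2: Quadratic programs with bounds}
Consider
\begin{equation}\label{QP}
\min\ \tfrac12(y,(I+AA^t)y)+(c,y)\quad\text{subject to}\quad0\le y_i\le\beta_i .
\end{equation}
This is the dual of \eqref{J} with $F(x)=\frac12|x|^2$. Its solution is $y_i^*=\varphi_i'((Ax^*-c)_i)$. The same formula applied to an approximation $x$ gives a feasible $y$ with $|y-y^*|\le\|A\|\,|x-x^*|$.

\begin{cor}
Suppose the row norms of $A$ are known, and put $\mathsf T=2+{\rm tr}(AA^t)$. The error in $x$ can be reduced by the factor $\delta$ with $O(\mathsf T^{1/4}\log^2\mathsf T\,\log(\mathsf T/\delta))$ solves.
\end{cor}
\begin{proof}
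Discard zero rows, and let $\pi_i$ be proportional to the squared norm of row $i$. Then $\|A_E\|^2\le\pi(E)\mathsf T$. So \eqref{S} holds with $K=\mathsf T^{1/4}$.
\end{proof}
If all rows have unit length, this gives $m^{1/4}$ solves up to logarithms. The accelerated gradient and interior point bounds can then both be of order $m^{1/2}$.

\section{Application to Tikhonov regularization with bounds}
Let $\mathcal L$ be the five-point discretization of $-\Delta$ on a uniform grid in the unit square, with zero boundary values. Give the interior nodes equal weights $\mu_i$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. The inverse source problem of \cite[Section 4.2]{IT}, with the bounds imposed exactly, is
\begin{equation}\label{src}
\min_{0\le u\le1}\ \tfrac12\|\mathcal L^{-1}u-z\|_2^2+\tfrac\eta2\|u\|_2^2 ,
\end{equation}
where $z$ is the noisy data. Let $u^*$ be its solution.

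\begin{cor}
Let $0<\eta\le1$. For every grid, every $z$ and every $TOL>0$, a feasible $u$ with $\|u-u^*\|_\infty\le TOL$ can be computed with at most
\[
C\,\eta^{-1/4}\,\log^2\frac3\eta\;\log\Big(\frac3\eta\Big(1+\frac{\|z\|_2}{TOL}\Big)\Big)
\]
sparse solves with matrices $\alpha\mathcal L^2+D$, where $D\ge0$ is diagonal. The constant $C$ is absolute.
\end{cor}
\begin{proof}
We have $\max_{0\le u\le1}(tu-\eta u^2/2)=\phi_\eta(t)-\eta/2$. The dual of \eqref{src} is therefore the minimization of
\[
\tfrac12\|x\|_2^2-\langle z,x\rangle+\sum_i\mu_i\phi_\eta((\mathcal L^{-1}x)_i).
\]
This is \eqref{Reg} with $\beta=L=1$, $\epsilon=\eta$, $G=\mathcal L^{-1}$, $g=0$ and $P={\rm diag}(\mu_i)$. The solutions are related by $u^*=\phi_\eta'(\mathcal L^{-1}x^*)$ and $x^*=z-\mathcal L^{-1}u^*$. Comparison with $u=0$ gives $\|x^*\|_2\le\|z\|_2$.

The normalized eigenvectors of $\mathcal L$ are products of sines, bounded by $2$. Its eigenvalues satisfy $\lambda_{jk}\ge4(j^2+k^2)\ge8jk$. By the Cauchy--Schwarz inequality,
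\[
\|\mathcal L^{-1}x\|_\infty^2\le4\sum_{j,k\ge1}(8jk)^{-2}\,\|x\|_2^2\le\|x\|_2^2 .
\]
So \eqref{gap} holds with $p=\infty$ and $\kappa=1/\eta$. Apply Theorem \ref{thm:gap} from $x^0=0$, and return $u=\phi_\eta'(\mathcal L^{-1}x)$. This $u$ is feasible, and $\|u-u^*\|_\infty\le\|x-x^*\|_2/\eta$. Finally,
\[
\alpha I+\mathcal L^{-1}D\mathcal L^{-1}=\mathcal L^{-1}(\alpha\mathcal L^2+D)\mathcal L^{-1},
\]
and products with $\mathcal L^{-1}$ are obtained from the case $D=0$.
\end{proof}
No source condition and no assumption on the active sets is needed.

\end{document}
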